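# Scheduled Distributed Observers over Networks Connected on Average: Any Switching Speed and a Sharp Gain Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns distributed state estimation for a jointly observable linear system, however unstable, whose $N$ sensors communicate over a time-varying digraph. Wang and Guay solved this problem for networks that are uniformly connected on average and switch fast enough. We remove both the uniformity and the restriction on speed by silencing agents according to a timetable fixed in advance. The local observers remain linear, have the order of the plant, and exchange only components of their estimates. They need labels, a common clock and gains computed offline from all output matrices, but not the topology. Suppose that the links of average weight at least $\underline a$ form a strongly connected digraph, and let $\alpha$ be the spectral abscissa of the plant. Then a rate $\lambda>\max\{0,-\alpha\}$ can be attained at every switching speed with any coupling gain above $(N-1)!\,(\alpha+\lambda)/\underline a$. No deterministic timetable lowers this worst-case threshold, even for static networks. If those links form an undirected graph and no others occur, the factorial can be replaced by $O(N^3\log N)$. Under uniform joint strong connectivity alone, a random timetable and a large gain give any rate almost surely. Three closed-form examples illustrate the results.

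## 1. Introduction

In a sensor network, no single agent may be able to observe the process being monitored. A distributed observer lets every agent recover the whole state from its own measurements and its neighbours' messages. For jointly observable linear systems on static strongly connected networks, such observers are well understood (Mitra and Sundaram, 2018; Kim, Lee and Shim, 2020). The problem is harder when the network is disconnected at every instant, because the error of an unstable mode grows while an agent waits for information.

Work on such networks falls into four groups.

1. *Restricted plants.* Liu and Huang (2022) assume neutral stability, and Yang et al. (2023) assume marginal stabilizability when the switching is not fast. Koo, Lee and Shim (2026) allow polynomial growth under a commutativity condition. Their high-gain result for exponentially unstable plants requires the instantaneous graph to be strongly connected recurrently. In a leader-following setting, Chen, Liu and Huang (2026) allow exponential instability within a margin set by the network.
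2. *Fast networks.* Wang and Guay (2023) allow any plant. Their Theorems 1 and 2 treat periodic networks and networks uniformly connected on average, under sufficiently fast switching. Do and Lee (2026) treat random networks with a sufficiently small step size, which plays the same role.
3. *Known topology.* Mitra and Sundaram (2018) assign parents to the agents from a known graph. Xu et al. (2024) delete links using the current topology, and assume that each ordered pair of agents is joined by a path in some single mode.
4. *Additional messages.* In discrete time, Mitra et al. (2022) attain any rate under joint strong connectivity. Their agents exchange freshness indices and use them to select a neighbour.

Thus arbitrary plants can be observed over slow networks when the topology or auxiliary messages are available. We show that neither is needed. We keep the form of the observer of Wang and Guay and switch transmissions on and off in open loop. The results are as follows.

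- One design attains a prescribed rate on all networks that are strongly connected on average with a given lower bound on the average weights (Theorem 1). The admissible period is unbounded, and the averages need not converge uniformly.
- If the averages converge uniformly at a known speed, a periodic timetable gives uniform exponential stability with the same gain threshold (Theorem 2).
- For general digraphs, this threshold is optimal among deterministic timetables, and static networks already force it (Theorem 3). Within this family of observers, slow switching therefore costs nothing in worst-case gain.
- Under uniform joint strong connectivity, with no averages at all, a random timetable attains any rate almost surely (Theorem 4).

The price is a common clock, agent labels, and an offline design that uses all the output matrices.

Several tools are borrowed. The sequential observability decomposition, and the idea of spreading each block outward from the agent that observes it, come from Mitra and Sundaram (2018). The optimal timetable uses the universal cycles of Jackson (1993) and Ruskey and Williams (2010). The polynomial timetable adapts the argument for universal traversal sequences of Aleliunas et al. (1979). Reading a timetable backwards as a walk is the voter-model duality of Holley and Liggett (1975). The lower bound uses a familiar digraph with very large hitting time.

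Section 2 states the assumptions and analyses a scalar switched system. Section 3 gives the observer and the theorems. Section 4 contains examples, and Section 5 concludes.

**Notation:** $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, or the matrix norms they induce. $\mathbf 1$ is the vector of ones, $\otimes$ is the Kronecker product, and $1\{\cdot\}$ is an indicator. A *factor* of a sequence is a string of consecutive terms. The letter $c$ denotes constants that may change from line to line.

## 2. Problem Formulation and Assumptions

The plant and the measurements are
$$\dot x=Ax,\qquad y_i=C_ix,\qquad i\in\mathcal V=\{1,\dots,N\},\tag{1}$$
with $x\in\mathbb R^n$ and $N\ge2$. Let $\alpha$ be the largest real part of an eigenvalue of $A$.

A *network* is a family of measurable weights $a_{ij}:[0,\infty)\to[0,a_M]$, for some finite $a_M$, with $a_{ii}=0$. Agent $i$ can hear agent $j$ at time $t$ if $a_{ij}(t)>0$. No dwell time is assumed.

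Fix $\lambda>\max\{0,-\alpha\}$. Let $\tilde x_i=\hat x_i-x$ be the error of agent $i$, and let $\tilde x$ stack these errors. An observer *attains rate $\lambda$* on a network if, for some $c$ and all initial conditions,
$$\|\tilde x(t)\|\le ce^{-\lambda t}\|\tilde x(0)\|,\qquad t\ge0 .$$

Each result uses some of the following assumptions.

**Assumption 1.** The pair $(\mathrm{col}(C_1,\dots,C_N),A)$ is observable.

**Assumption 2.** The limits $\bar a_{ij}=\lim_{t\to\infty}\frac1t\int_0^ta_{ij}$ exist. For a given $\underline a>0$, the digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal E=\{(j,i):\bar a_{ij}\ge\underline a\}$ is strongly connected.

**Assumption 3.** For a bounded function $\delta$ with $\delta(T)\to0$ as $T\to\infty$,
$$\Big|\frac1T\int_t^{t+T}a_{ij}-\bar a_{ij}\Big|\le\delta(T)\qquad\text{for all }i,j,\ t\ge0,\ T>0 .$$

**Assumption 4.** For a given $\kappa>0$ and some $\upsilon>0$, every nonempty proper subset $\mathcal S\subset\mathcal V$ satisfies
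$$\sum_{j\in\mathcal S,\ i\notin\mathcal S}\int_t^{t+\upsilon}a_{ij}\ge\kappa\upsilon,\qquad t\ge0 .$$

**Remark 1.** Replacing $a_{ij}(t)$ by $a_{ij}(t/\epsilon)$ changes neither $\underline a$ nor $\kappa$. Assumptions 2 and 4 therefore do not restrict the switching speed.

A periodic network with unit weights and strongly connected union satisfies Assumptions 2 and 3, with $\underline a$ the smallest fraction of the period spent in a mode. Uniform joint strong connectivity with unit weights and a dwell time implies Assumption 4.

By the ergodic theorem, Assumption 2 holds almost surely, for some $\underline a$, under stationary ergodic switching with strongly connected mean graph. The same is true for irreducible finite Markov chains. Assumption 3 almost surely fails for such a chain if it has two distinct graphs, since its sojourn times are unbounded.

Let $H_k$ be the unit-weight Laplacian of $\mathcal G$ with row and column $k$ deleted. We consider two classes of networks, each with a number $\Gamma$.

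- The class $\mathfrak D$ contains all networks satisfying Assumption 2. Here
$$\Gamma=(N-1)!\,.$$
- For $h\ge1$, the class $\mathfrak D_h$ contains the networks in $\mathfrak D$ such that $a_{ij}=0$ a.e. for $(j,i)\notin\mathcal E$, and $\|H_k^{-1}\|_\infty\le h$ for all $k$. Here
$$\Gamma=4B,\qquad B=\lceil2(N-1)h\rceil\,\lceil\log_2(2N)\rceil .$$

**Remark 2.** If $\mathcal G$ is undirected, one may take $h=(N-1)^2$. Indeed, put $v=H_k^{-1}\mathbf 1\ge0$ and $v_k=0$. Given an edge with $v_i>v_j$, sum the equations $\sum_{l\sim p}(v_p-v_l)=1$ over all $p$ with $v_p\ge v_i$. Interior edges cancel and boundary edges contribute positive terms, so $v_i-v_j\le N-1$. Every vertex is within $N-1$ edges of $k$, which gives the bound.

We recall two known results. Let $\mathcal O_i$ be the observability matrix of $(C_i,A)$. Put $\mathcal W_0=\mathbb R^n$ and $\mathcal W_k=\mathcal W_{k-1}\cap\mathrm{Ker}\,\mathcal O_k$. Let the columns of $U_k$ be an orthonormal basis of $\mathcal W_{k-1}\cap\mathcal W_k^\perp$, and set $A_{kl}=U_k^TAU_l$. Empty blocks are ignored.

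**Lemma 1** (Mitra and Sundaram, 2018). *Under Assumption 1, $[U_1\ \cdots\ U_N]$ is orthogonal, $A_{kl}=0$ and $C_kU_l=0$ for $l>k$, and $(C_kU_k,A_{kk})$ is observable.*

*Proof:* We have $\mathcal W_N=\{0\}$. Each $\mathcal W_k$ is $A$-invariant, lies in $\mathrm{Ker}\,C_k$, and contains $\mathrm{Im}\,U_l$ for $l>k$. This gives the orthogonality, the zero blocks, and $C_kA^rU_k=C_kU_kA_{kk}^r$ for $r\ge0$. Hence an unobservable vector $v$ of $(C_kU_k,A_{kk})$ satisfies $U_kv\in\mathcal W_k$, so $v=0$. $\square$

**Lemma 2** (Jackson, 1993; Ruskey and Williams, 2010). *For $q\ge2$ there is a sequence of period $q!$ over $q$ symbols that has every string of $q-1$ distinct symbols as a factor.*

For the rest of this section, fix $k$ and put $\mathcal V_k=\mathcal V\setminus\{k\}$. A *timetable* is a family of measurable functions $s_{jk}:[0,\infty)\to[0,1]$. The value $s_{jk}(t)=1$ will mean that agent $j$ broadcasts block $k$ of its estimate. We study
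$$\dot u_i=\gamma\sum_{j\in\mathcal V}a_{ij}(t)s_{jk}(t)(u_j-u_i),\quad i\in\mathcal V_k,\qquad u_k\equiv0,\tag{2}$$
with $\gamma>0$. Its transition matrix $\Psi_k(t,r)$ is nonnegative, with row sums at most one. The solution with $u(r)=\mathbf 1$ stays in $[0,1]^{N-1}$ and satisfies $\max_iu_i(t)=\|\Psi_k(t,r)\|_\infty$. Our aim is an estimate
$$\|\Psi_k(t,r)\|_\infty\le ce^{-\beta(t-r)+\eta t},\qquad t\ge r\ge0,\tag{3}$$
with $\beta$ large and $\eta\ge0$ small.

Suppose that on $[t,t']$ we have $s_{kk}=s_{jk}=1$ for one $j\in\mathcal V_k$, called the *relay*, and that all other agents are silent. Put $\chi_i(r)=\exp\big(-\gamma\int_r^{t'}(a_{ik}+a_{ij})\big)$. Then
$$u_i(t')=\chi_i(t)u_i(t)+\int_t^{t'}\gamma a_{ij}(r)\chi_i(r)u_j(r)\,dr .\tag{4}$$
For a nonnegative solution, $\dot u_j=-\gamma a_{jk}u_j\le0$, and therefore
$$u_i(t')\le\chi_i(t)u_i(t)+(1-\chi_i(t))\,u_j(t).\tag{5}$$
If only $k$ broadcasts, (5) holds with $j=k$ and with $a_{ik}$ in place of $a_{ik}+a_{ij}$.

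Our deterministic timetables use slots $[t_m,t_{m+1})$ defined by
$$t_0=0,\qquad \ell_m:=t_{m+1}-t_m=\ell+\rho t_m=\ell(1+\rho)^m,\tag{6}$$
where $\ell>0$ and $\rho\ge0$. Agent $k$ always broadcasts block $k$. The relay in slot $m$ is the term $w_m$ of a fixed sequence over $\mathcal V_k$.

We next track the agents whose values are known to be small. Under Assumption 2, put $\mathcal R_j=\{i\in\mathcal V_k:(j,i)\in\mathcal E\}$. A letter $j\in\mathcal V_k$ replaces a set $\mathcal S\subseteq\mathcal V_k$ by the union of two sets:

- the *retained* set, which is $\mathcal S$ if $j\in\mathcal S$, and $\{i\in\mathcal S:a_{ij}=0\text{ a.e.}\}$ otherwise;
- the *gained* set, which is $\mathcal R_k\cup\mathcal R_j$ if $j\in\mathcal S\cup\mathcal R_k$, and empty otherwise.

A string *floods* the network if its letters, applied in order, turn $\emptyset$ into $\mathcal V_k$. Finally, define
$$\zeta_m=\max_{(j,i)\in\mathcal E}\ \sup_{t_m\le r\le r'\le t_{m+1}}\Big[\underline a(r'-r)-\int_r^{r'}a_{ij}\Big]\ge0,$$
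$$\epsilon_m=(1+\gamma a_M\ell_m)\,e^{-\gamma(\underline a\ell_m-2\zeta_m)} .$$

**Lemma 3.** *Under Assumption 2, if $w_m\cdots w_{m'}$ floods the network, then*
$$\|\Psi_k(t_{m'+1},t_m)\|_\infty\le\epsilon_m+\dots+\epsilon_{m'} .$$

*Proof:* Start from $u(t_m)=\mathbf 1$. Suppose that $u_i(t_p)\le b$ on the current set $\mathcal S$, where $b\ge0$, and let $j=w_p$. It suffices to show that $u_i(t_{p+1})\le b+\epsilon_p$ on the next set.

For a retained $i$, this follows from (5) if $j\in\mathcal S$, and from (4) if $a_{ij}=0$ a.e.

A gained $i$ has an incoming edge from $k$ or $j$, so
$$\chi_i(r)\le e^{-\gamma\underline a(t_{p+1}-r)+\gamma\zeta_p}.$$
If $j\in\mathcal S$, then (5) gives $u_i(t_{p+1})\le\epsilon_p+b$. Otherwise $j\in\mathcal R_k$, so $u_j(r)\le e^{-\gamma\underline a(r-t_p)+\gamma\zeta_p}$. Substituting both bounds in (4) gives $u_i(t_{p+1})\le\epsilon_p$. $\square$

**Lemma 4.** *For each of the classes $\mathfrak D$ and $\mathfrak D_h$ there is a sequence $(w_m)$, with a period $K$ independent of $k$, that has the following property. For every network in the class there is $m_0<K$ such that $w_{m_0}\cdots w_{m_0+K-1}$ contains $K/\Gamma$ non-overlapping flooding factors.*

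*Proof:* For $\mathfrak D$, take $K=\Gamma=(N-1)!$. If $N=2$, the only letter floods. Otherwise use Lemma 2 on the alphabet $\mathcal V_k$. Order $\mathcal V_k$ as $v_1,\dots,v_{N-1}$ by increasing distance from $k$ in $\mathcal G$. Then $v_1\in\mathcal R_k$. By induction, for $1\le p\le N-2$ the string $v_1\cdots v_p$ produces
$$\mathcal R_k\cup\mathcal R_{v_1}\cup\dots\cup\mathcal R_{v_p}\supseteq\{v_1,\dots,v_{p+1}\}.$$
Thus $v_1\cdots v_{N-2}$ floods. It is a factor of the sequence, and we let $m_0$ be its first position.

For $\mathfrak D_h$, flooding depends only on $\mathcal G$. We first show that a uniformly random string $j_1\cdots j_B$ floods with probability at least $1/2$.

Let a walker on $\mathcal V_k$ read the letters backwards. On reading $j$ at position $i$, it is absorbed if $j=i\in\mathcal R_k$, moves to $j$ if $(j,i)\in\mathcal E$, and otherwise stays. Let $\mathcal S_p$ be the set produced by $j_1\cdots j_p$. We claim that $i\in\mathcal S_p$ whenever the walker started at $i$ is absorbed while reading $j_p,\dots,j_1$. This follows by induction on $p$:

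- If it is absorbed at once, then $j_p=i\in\mathcal R_k$, and $i$ is gained.
- If it first moves, then $j_p\in\mathcal S_{p-1}$ and $i\in\mathcal R_{j_p}$, so $i$ is gained.
- If it first stays, then $i\in\mathcal S_{p-1}$ and $a_{ij_p}=0$ a.e., so $i$ is retained.

The walker has transition matrix $I-H_k/(N-1)$. Its mean absorption times are the entries of $(N-1)H_k^{-1}\mathbf 1$, and are at most $(N-1)h$. By Markov's inequality, from any position it survives $\lceil2(N-1)h\rceil$ steps with probability at most $1/2$. It therefore survives $B$ steps with probability at most $1/(2N)$. A union bound over the starting positions shows that the string floods with probability at least $1/2$.

Now concatenate $8N^2$ independent such strings, so that $K=8N^2B$. By Hoeffding's inequality, for a fixed graph, fewer than $2N^2=K/\Gamma$ of them flood with probability at most $e^{-N^2}$. There are fewer than $2^{N^2}$ graphs. Hence some outcome works for all graphs of the class. Repeat it periodically and take $m_0=0$. $\square$

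**Lemma 5.** *Fix either class, and use the sequence of Lemma 4 with the slots (6). Let $\beta>0$ and $(1+\rho)^K\beta\Gamma<\bar\gamma_0\underline a$.*

1. *If $\rho>0$, then (3) holds for every network in the class and every $\gamma\ge\bar\gamma_0$, with $\eta=2\beta K\rho(1+\rho)^K$.*
2. *If $\rho=0$ and $a_M,\delta$ are given, then for all sufficiently large $\ell$, (3) holds with $\eta=0$ and $c=e^{2\beta K\ell}$. This is true simultaneously for all $\gamma\ge\bar\gamma_0$ and all networks in the class that satisfy Assumption 3 with these data.*

*Proof:* The inequality $K\epsilon_p\le\exp(-\beta\Gamma(1+\rho)^K\ell_p)$ is equivalent to
$$\frac{\ln K+\ln(1+\gamma a_M\ell_p)}{\gamma\ell_p}+\frac{2\zeta_p}{\ell_p}\le\underline a-\frac{\beta\Gamma(1+\rho)^K}{\gamma}.\tag{7}$$
The left side decreases with $\gamma$. The right side increases with $\gamma$ and is positive at $\bar\gamma_0$.

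Call $K$ consecutive slots a *round* if the first index $m$ is congruent to $m_0$ modulo $K$. The length $\Delta$ of this round is at most $K(1+\rho)^K\ell_m$. If (7) holds in all its slots, then Lemmas 3 and 4, together with $\|\Psi_k\|_\infty\le1$ between flooding factors, give
$$\|\Psi_k(t_{m+K},t_m)\|_\infty\le\Big[e^{-\beta\Gamma(1+\rho)^K\ell_m}\Big]^{K/\Gamma}\le e^{-\beta\Delta}.\tag{8}$$

Let $\rho>0$. Assumption 2 gives $\sup_{r\le t}\big|\int_0^ra_{ij}-\bar a_{ij}r\big|=o(t)$, so $\zeta_p=o(t_{p+1})$. Since $t_{p+1}\le(1+1/\rho)\ell_p$, we obtain $\zeta_p/\ell_p\to0$. Also $\ell_p\to\infty$. Hence (8) holds for all rounds after some time $t^*$. Those of them contained in $[r,t]$ cover this interval except for a length of at most
$$t^*+2K(1+\rho)^K(\ell+\rho t).$$
Multiplying the bounds (8) proves the first statement.

Let $\rho=0$. Assumption 3 gives $\zeta_p\le\sup_{0<T\le\ell}T\delta(T)=o(\ell)$ as $\ell\to\infty$. For large $\ell$, (7) then holds in every slot. The uncovered length is at most $2K\ell$, which proves the second statement. $\square$

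The next lemma shows that the factorial cannot be improved.

**Lemma 6.** *For every deterministic timetable and every $\gamma>0$ there is a static strongly connected digraph, with all edge weights equal to $\underline a$, on which*
$$\limsup_{t\to\infty}\frac1t\ln\|\Psi_k(t,0)\|_\infty\ge-\frac{\gamma\underline a}{(N-1)!}.$$

*Proof:* For each ordering $\pi=(\pi_1,\dots,\pi_{N-1})$ of $\mathcal V_k$, put $\pi_N=k$ and define $\mathcal G_\pi$ as follows. For $p<N$, agent $\pi_p$ hears $\pi_1,\dots,\pi_{p-1}$ and $\pi_{p+1}$. Agent $k$ hears $\pi_1$. This digraph is strongly connected. Write (2) on $\mathcal G_\pi$ as $\dot u^\pi=-Q^\pi(t)u^\pi$, and take $u^\pi(0)=\mathbf 1$.

Fix $t$. For $j\in\mathcal V_k$, let $\mathcal P_j$ be independent Poisson processes on $[0,t]$, with intensities $\gamma\underline a\,s_{jk}(t-r)$ at time $r$. Almost surely they have no common points. A walk $X^\pi$ starts at $\pi_1$. At each point of $\mathcal P_j$, it jumps to $j$ if its current position hears $j$ in $\mathcal G_\pi$. The same processes drive all the walks. Put
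$$Z^\pi(r)=\gamma\underline a\int_0^rs_{kk}(t-\tau)\,1\{X^\pi(\tau)=\pi_{N-1}\}\,d\tau .$$
The row vector with entries $\phi_i(r)=\mathbb E\big[1\{X^\pi(r)=i\}e^{-Z^\pi(r)}\big]$ satisfies the forward equation $\dot\phi=-\phi\,Q^\pi(t-r)$. Thus $\phi(r)u^\pi(t-r)$ is constant in $r$. Comparing $r=0$ with $r=t$ and applying Jensen's inequality gives
$$u^\pi_{\pi_1}(t)=\mathbb E\,e^{-Z^\pi(t)}\ge e^{-\mathbb EZ^\pi(t)}.\tag{9}$$

Let $\theta_j(r)$ be the last point of $\mathcal P_j$ in $[0,r]$, or $-\infty$ if there is none. We claim that
$$X^\pi(r)=\pi_p\quad\Longrightarrow\quad\theta_{\pi_1}(r)<\dots<\theta_{\pi_p}(r).\tag{10}$$
This is vacuous at $r=0$. Suppose that it holds with the walk at $\pi_p$, and that the next point belongs to $\mathcal P_{\pi_q}$. If $q>p+1$, neither the position nor the listed times change. If $q\le p+1$, the new position is $\pi_q$. The times $\theta_{\pi_1},\dots,\theta_{\pi_{q-1}}$ remain ordered, and $\theta_{\pi_q}$ becomes the largest. This proves (10).

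At any instant, at most one ordering lists all the numbers $\theta_j(r)$ in strictly increasing order. By (10), at most one walk is then at its last vertex $\pi_{N-1}$. Consequently,
$$\sum_\pi Z^\pi(t)\le\gamma\underline at .$$
By (9), some $\pi$ satisfies $u^\pi_{\pi_1}(t)\ge e^{-\gamma\underline at/(N-1)!}$. There are finitely many orderings, so one of them does so for arbitrarily large $t$. $\square$

Finally, define the *random timetable* by $t_m=m^2$ and $s_{kk}\equiv1$. In each slot, each $s_{jk}$ with $j\ne k$ is independently set to $1$ with probability $1/N$, and to $0$ otherwise.

**Lemma 7.** *Fix a network satisfying Assumption 4 and a number $\bar\gamma_0>0$. Put $p_0=(eN)^{-(N-1)}$ and $\beta=2\bar\gamma_0\kappa p_0/N^3$. Under the random timetable, almost surely, (3) holds for all $\gamma\ge\bar\gamma_0$ and every $\eta>0$, with a random constant $c$ depending on $\eta$.*

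*Proof:* In a slot of length $\ell_m\ge\upsilon$, each cut carries integrated weight at least $\kappa\ell_m/2$. At most $N^2/4$ pairs cross it, so one pair carries at least $2\kappa\ell_m/N^2$.

Group the slots into rounds of $N-1$. Round $q$ starts at $\tau_q=(N-1)^2q^2$ and has length $\Delta_q=(N-1)^2(2q+1)$. In each sufficiently late round, begin with $\mathcal S=\{k\}$. In each slot choose such a pair $j\in\mathcal S$, $i\notin\mathcal S$, and add $i$ to $\mathcal S$. These choices depend only on the network.

Let $E_q$ be the event that in every slot of round $q$ the set of broadcasting agents is exactly $\{k,j\}$, for the chosen $j$. Each slot meets this requirement with probability at least $1/(eN)$. Hence the events $E_q$ are independent and $\mathbb P(E_q)\ge p_0$.

On $E_q$, apply (5) slot by slot. The bound on the current set is preserved, and the added agent exceeds it by at most $e^{-2\gamma\kappa\ell_m/N^2}$. Since $\ell_m/\Delta_q\to1/(N-1)$ for the slots of round $q$, all sufficiently late rounds satisfy
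$$\|\Psi_k(\tau_{q+1},\tau_q)\|_\infty\le\exp\big(-2\bar\gamma_0\kappa N^{-3}\Delta_q1\{E_q\}\big).$$

Because $\sum_q\Delta_q^2/\tau_{q+1}^2<\infty$, Kolmogorov's strong law gives
$$\sum_{q<Q}\Delta_q\big(1\{E_q\}-\mathbb P(E_q)\big)=o(\tau_Q)\quad\text{almost surely}.$$
Rounds starting before $t$ have length $O(\sqrt t)$. Thus the sum of $\Delta_q1\{E_q\}$ over the late rounds contained in $[r,t]$ is at least $p_0(t-r)-o(t)$, uniformly in $r\le t$. This yields (3). $\square$

## 3. Main Results

### 3.1. Scheduled Distributed Observer over Time-Varying Graphs

Agent $i$ runs
$$\dot{\hat x}_i=A\hat x_i+L_i(C_i\hat x_i-y_i)+\gamma M_i\sum_{j\in\mathcal V}a_{ij}(t)\,\Pi_j(t)(\hat x_j-\hat x_i),\tag{11}$$
where
$$L_i=U_iL_{oi},\qquad M_i=I_n-U_iU_i^T,\qquad\Pi_j(t)=\sum_{k\in\mathcal V}s_{jk}(t)U_kU_k^T .$$
Compared with the observer of Wang and Guay (2023), $U_i$ replaces the basis of the locally observable subspace, and the factor $\Pi_j$ is new. Agent $j$ broadcasts $U_k^T\hat x_j$ only when $s_{jk}\neq0$. Under the timetables of Lemma 5, the whole network broadcasts $2n$ scalar signals at a time, instead of $Nn$.

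Put $z_{ik}=U_k^T\tilde x_i$ and $F_k=A_{kk}+L_{ok}C_kU_k$. By Lemma 1,
$$\dot z_{kk}=F_kz_{kk}+\sum_{l<k}(A_{kl}+L_{ok}C_kU_l)z_{kl},\tag{12}$$
$$\dot z_{ik}=A_{kk}z_{ik}+\gamma\sum_ja_{ij}s_{jk}(z_{jk}-z_{ik})+\sum_{l<k}A_{kl}z_{il},\qquad i\ne k.\tag{13}$$
The spectrum of $F_k$ can be assigned freely.

**Lemma 8.** *Under Assumption 1, suppose that (3) holds for all $k$, with $\lambda+N\eta<\beta-\alpha$. Choose $L_{ok}$ so that the eigenvalues of $F_k$ have real parts at most $\alpha-\beta$. Then*
$$\|\tilde x(t)\|\le ce^{-\lambda(t-r)+N\eta r}\|\tilde x(r)\|,\qquad t\ge r\ge0 .$$
*The constant depends on the network only through $a_M$ and the constants in (3).*

*Proof:* Put $\lambda_1=\lambda+N\eta$ and choose $\lambda_2\in(\lambda_1,\beta-\alpha)$. Regard $z_{kk}$ and the blocks $l<k$ as inputs to (13). Their coefficients are bounded, and the transition matrix is $\Psi_k(t,\tau)\otimes e^{A_{kk}(t-\tau)}$. Since the eigenvalues of $A_{kk}$ are eigenvalues of $A$,
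$$\|e^{F_k(t-\tau)}\|\le ce^{-\lambda_2(t-\tau)},\qquad\|\Psi_k(t,\tau)\otimes e^{A_{kk}(t-\tau)}\|\le ce^{-\lambda_2(t-\tau)+\eta t}.$$

We show by induction on $k$ that
$$\max_i\|z_{ik}(t)\|\le ce^{-\lambda_1(t-r)+k\eta t}\|\tilde x(r)\|.\tag{14}$$
Assume this for the earlier blocks, if any, and note that
$$\int_r^te^{-\lambda_2(t-\tau)}e^{-\lambda_1(\tau-r)}d\tau\le\frac{e^{-\lambda_1(t-r)}}{\lambda_2-\lambda_1}.$$
Variation of constants in (12) bounds $z_{kk}$ as in (14), with $k-1$ in place of $k$. Variation of constants in (13) introduces one more factor $e^{\eta t}$, which proves (14). Since $k\le N$, the lemma follows. $\square$

**Theorem 1.** *Let Assumption 1 hold, fix the class $\mathfrak D$ or $\mathfrak D_h$, and let*
$$\bar\gamma_0>\frac{\Gamma\,(\alpha+\lambda)}{\underline a}.\tag{15}$$
*There are gains $L_{oi}$ and a deterministic timetable such that (11) attains rate $\lambda$ for every $\gamma\ge\bar\gamma_0$ and every network in the class.*

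*In particular, $\Gamma=(N-1)!$ serves all networks satisfying Assumption 2. For those in which $\mathcal G$ is undirected and no other links occur, $\Gamma=8(N-1)^3\lceil\log_2(2N)\rceil$ also serves.*

*Proof:* Choose $\beta$ with $\alpha+\lambda<\beta<\bar\gamma_0\underline a/\Gamma$. For each $k$, take the sequence of Lemma 4. Set $\ell=1$, and take $\rho>0$ so small that
$$(1+\rho)^K\beta\Gamma<\bar\gamma_0\underline a,\qquad2N\beta K\rho(1+\rho)^K<\beta-\alpha-\lambda.\tag{16}$$
Choose $L_{ok}$ as in Lemma 8. None of these choices depends on the individual network. Lemma 5(1) gives (3), and Lemma 8 with $r=0$ gives the rate. The last assertion follows from Remark 2. $\square$

**Remark 3.** For the periodic networks of Wang and Guay (2023, Theorem 1), a single design now works for all periods $T>0$. In their notation, $\bar T_0=\infty$. Likewise, their Theorem 2 holds for (11) with $\varepsilon^*=\infty$ and without uniform convergence of the averages. The overshoot constant does depend on the network and on $\gamma$, and may be very large.

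**Theorem 2.** *In the setting of Theorem 1, let $a_M$ and $\delta$ also be given. There are gains and a periodic timetable with the following property. For each $\gamma\ge\bar\gamma_0$ there is $c$ such that*
$$\|\tilde x(t)\|\le ce^{-\lambda(t-r)}\|\tilde x(r)\|,\qquad t\ge r\ge0,$$
*on all networks in the class that satisfy Assumption 3 with these data.*

*Proof:* Keep $\beta$, the gains and the sequences from the previous proof. Take $\rho=0$, and $\ell$ as in Lemma 5(2). Apply Lemma 8 with $\eta=0$. $\square$

By variation of constants, the observer of Theorem 2 has bounded error under bounded additive disturbances. For periodic networks, $a_M$ and any upper bound on the period determine a suitable $\delta$.

### 3.2. Optimality of the Gain Threshold

**Theorem 3.** *Let Assumption 1 hold. For any gains $L_{oi}$, any deterministic timetable and any $\gamma>0$, there are a static strongly connected digraph with edge weights $\underline a$ and an initial error for which (11) satisfies*
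$$\limsup_{t\to\infty}\frac1t\ln\|\tilde x(t)\|\ge\alpha-\frac{\gamma\underline a}{(N-1)!}.$$
*Hence the infimum of the gains $\gamma$ for which one deterministic design (11) attains rate $\lambda$ throughout $\mathfrak D$ is exactly $(N-1)!\,(\alpha+\lambda)/\underline a$. The infimum is the same if only the static networks in $\mathfrak D$ are considered.*

*Proof:* Choose $k$ such that $A_{kk}$ has an eigenvalue of real part $\alpha$. Let $v\ne0$ lie in the span of the real and imaginary parts of a corresponding eigenvector. Then $\|e^{A_{kk}t}v\|\ge ce^{\alpha t}$ for some $c>0$.

Set $z_{ik}(0)=v$ for $i\ne k$, and set all other initial blocks to zero. By (12) and (13), $z_{kk}$ and the blocks $l<k$ vanish identically. Thus $z_{ik}(t)=u_i(t)e^{A_{kk}t}v$, where $u$ solves (2) with $u(0)=\mathbf 1$. Lemma 6 gives the inequality, and Theorem 1 gives the matching upper bound on the infimum. $\square$

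**Remark 4.** If only agent $k$ has a sensor, then (11) with unit weights and all $s_{jk}\equiv1$ is the observer of Wang and Guay. That observer therefore already needs a factorial gain in the worst case on static digraphs. Theorem 3 does not cover observers that use the topology, auxiliary messages, or a separate timetable for each link.

### 3.3. Jointly Connected Networks

**Theorem 4.** *Let Assumption 1 hold, and let*
$$\bar\gamma_0>\frac{N^3(eN)^{N-1}(\alpha+\lambda)}{2\kappa}.$$
*There are gains $L_{oi}$ such that, for each fixed network satisfying Assumption 4 with any $\upsilon$, the observer (11) with the random timetable almost surely attains rate $\lambda$ for all $\gamma\ge\bar\gamma_0$.*

*Proof:* The number $\beta$ in Lemma 7 exceeds $\alpha+\lambda$. Choose $0<\eta<(\beta-\alpha-\lambda)/N$. Apply Lemma 7 for each $k$, and then Lemma 8 with $r=0$. $\square$

We do not claim that this last threshold is optimal.

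## 4. Numerical Examples

The examples are solved in closed form. Throughout, $\alpha>0$ and active links have unit weight.

### 4.1. Example 1: A slow periodic network

Take $\dot x=\alpha x$ and three agents, with $C_1=1$ and $C_2=C_3=0$. In the first half of each period $T$, agent 2 hears agents 1 and 3, and agent 1 hears agent 2. In the second half, agent 3 hears agents 1 and 2. Assumption 2 holds with $\underline a=1/2$.

Let $\tilde x(0)=(0,1,1)$ and $u_i=e^{-\alpha t}\tilde x_i$. The observer of Wang and Guay gives $\dot u_2=\gamma(u_3-2u_2)$ in the first half and $\dot u_3=\gamma(u_2-2u_3)$ in the second. The other variable stays constant. Each half period reduces $\min\{u_2,u_3\}$ by at most a factor of two. Hence that observer diverges for every $\gamma>0$ once $\alpha T>\ln4$.

In (11), agents 2 and 3 simply take turns as relay, and $K=\Gamma=2$. For $\alpha=\lambda=1$, the choices
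$$\bar\gamma_0=12,\qquad\beta=2.5,\qquad\rho=0.01,\qquad L_1=-2.5$$
satisfy (16) and the pole condition of Lemma 8. They give rate $1$ for all $\gamma\ge12$ and all $T>0$.

### 4.2. Example 2: Why Theorem 4 uses randomness

Keep the plant and the initial error. In the first half of period $q$, only the undirected link $\{1,i_q\}$ is present, where $i_q\in\{2,3\}$. In the second half, only $\{2,3\}$ is present. Every such network satisfies Assumption 4 with $\upsilon=2T$ and $\kappa=1/4$.

Fix $\gamma$ and a deterministic timetable. The second half of period $q$ maps $(u_2,u_3)$ by a stochastic matrix $P_q$ that does not depend on the sequence $(i_q)$. Each row of $P_q$ has an entry of at least $1/2$. Choosing indices backwards and applying König's lemma gives an infinite sequence $(j_q)$ with $(P_q)_{j_{q+1}j_q}\ge1/2$. Taking $i_q\ne j_q$ yields $u_{j_q}(qT)\ge2^{-q}$. Thus, when $\alpha T>\ln2$, every deterministic timetable fails on some such network.

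If instead the $i_q$ are independent fair choices, independent also of the timetable, the same recursion gives $\mathbb Eu(qT)\ge2^{-q}\mathbf 1$. For $\alpha T>\ln 2$, the mean error then diverges, although Theorem 4 gives almost sure convergence.

### 4.3. Example 3: Why the decomposition was changed

Take $A=\alpha I_2$ and two agents that hear each other in alternate half periods. Let $\mathrm{Ker}\,C_i$ be spanned by unit vectors $v_i$ at an angle $\vartheta\in(0,\pi/2)$. With the local projections $M_i=v_iv_i^T$ of Wang and Guay, errors of the form $\tilde x_i=e^{\alpha t}u_iv_i$ satisfy
$$\dot u_i=\gamma a_{ij}(t)(u_j\cos\vartheta-u_i),\qquad j\ne i .$$
Starting from $u=\mathbf 1$, we obtain $\min_iu_i(qT)\ge(\cos\vartheta)^{2q}$, even if links are switched off at arbitrary times. The error diverges when $\alpha T>-2\ln\cos\vartheta$. Switching links off is therefore not enough if the local projections are kept.

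## 5. Conclusion

An open-loop timetable, combined with a sequential observability decomposition, removes the fast-switching requirement from linear distributed estimation over networks that are strongly connected on average. On unknown digraphs, the exact worst-case gain threshold of the deterministic scheduled observer is $(N-1)!\,(\alpha+\lambda)/\underline a$, the same as on static digraphs. Undirected average graphs with no additional links need only a polynomial gain. A random timetable extends convergence, in the almost sure sense, to uniformly jointly strongly connected networks. The optimal threshold for undirected graphs and a design without a common clock are left open.
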